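# A windowed $I+S_{max}$ preconditioner that competes with every ordering and pivot rule for symmetric diagonally dominant Z-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elimination step multiplies a Z-matrix by $I+S$, where $S$ cancels, wholly or in part, one entry above the diagonal in each row. Consider an irreducible nonsingular symmetric diagonally dominant Z-matrix with positive diagonal, size $n$ and condition number $\kappa$, and put $\ell=\log(2n\kappa)$. Let $\rho_k$ be the least Gauss-Seidel spectral radius that $k$ steps can produce, over all orderings and all choices of entries. It is shown that, after a reordering, $O(k^2\ell^6)$ steps of $I+S_{max}$, with the search for the maximum confined to a moving window of columns, give $1/(1-\rho)=O(\ell^3)/(1-\rho_k)$. A randomized algorithm finds the ordering in time polynomial in $n$ and $\kappa$. For Dirichlet diffusion problems of bounded contrast on a grid of dimension $d\ge2$, the least number of steps giving $\rho\le1/2$ is $n^{1-2/d}$ up to logarithmic factors. For the Laplacian in lexicographic order every pivot rule needs at least a constant times $n$ steps.

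**Keywords:** Preconditioning, Gauss-Seidel method, Z-matrices, orderings, lower bounds, random walks.

**MSC2020:** 65F08, 65F10, 60J10.

## 1. Introduction

Partial elimination has been used to accelerate relaxation methods for Z-matrices in [8, 9, 10, 13]; see [14] for a survey. Write $A=M-N$, where $M$ is the lower triangular part of $A$, diagonal included. The Gauss-Seidel iteration for $Ax=b$ is
$$x_{t+1}=M^{-1}Nx_t+M^{-1}b,$$
and the asymptotic number of sweeps per digit is governed by $1/(1-\rho)$, where $\rho=\rho(M^{-1}N)$. One looks for a matrix $\mathcal P$ such that the splitting $\widehat A=\mathcal PA=\widehat M-\widehat N$ has a smaller spectral radius.

Several of the proposed preconditioners have a common form. We call $A\mapsto(I+S)A$ an *elimination step* if each row $i$ of $S$ is zero or has a single entry
$$s_{i,j}=-\alpha_i\,a_{i,j}/a_{j,j},\qquad j>i,\quad 0\le\alpha_i\le1. \tag{1}$$
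The index $j$ is the *pivot* of row $i$. The choice $j=i+1$ is analyzed in [8], and with parameters in [9]. The preconditioner $I+S_{max}$ of [10] takes $\alpha_i=1$ and an entry of largest modulus. The choice of entries for a single step is also studied in [15].

Arenas, Castillo and Yong [1] proposed repeating the step $I+S_{max}$; a symmetric variant appears in [2]. They showed that the iteration matrix vanishes after finitely many steps, and asked for a bound on their number. On their sand and shale problem, however, 25 steps reduce the iteration count only by a factor of about 11. Comparison theorems do not say whether this is due to the pivot rule, to the ordering, or to a limit of all elimination steps.

In this work we study how much $k$ steps can achieve when $A$ is an irreducible nonsingular symmetric diagonally dominant Z-matrix with positive diagonal. Let $\rho_k$ be the minimum of $\rho$ over all orderings of the unknowns and all sequences of $k$ elimination steps. Let $\kappa$ be the condition number and $\ell=\log(2n\kappa)$. We modify the method of [1] by reordering the unknowns and by confining the search for the maximum to a window of columns, which moves $O(\log n)$ times. Our main result, Theorem 4.4, is that for every such $A$ and every $k\ge1$,
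$$O(k^2\ell^6)\ \text{ windowed } I+S_{max}\text{ steps give }\quad \frac1{1-\rho}\le\frac{O(\ell^3)}{1-\rho_k}.$$
No sparsity or geometry is assumed, and the ordering is computed from $A$ and $k$ alone. Thus, up to logarithmic factors in the number of steps and of sweeps, no pivot rule saves more than a square root of the steps.

The proof rests on an inequality satisfied by every sequence of elimination steps, Theorem 3.1. It also gives sharp exponents for Dirichlet diffusion problems of bounded contrast on a $d$-dimensional grid. For $d\ge3$, $k$ steps increase $1-\rho$ by a factor $O(k^{2/(d-2)})$, and the windowed method attains this up to logarithmic factors for $k\le n^{1-2/d}$. For $d=2$ it reaches $\rho\le1/2$ in $O(\log^7n)$ steps. For the Laplacian in lexicographic order, the same target requires at least a constant times $n$ steps under every pivot rule.

Some ingredients come from elsewhere. The random selection of a strongly dominant block follows [12]. Decay of Schur complements under elimination from fine to coarse is the screening effect studied in [17]. Joining two vertices through a common member of two short lists is the idea of 2-hop labels [3]. A related extremal problem, in which one mass distribution is spread with a fixed stencil, is solved in [6]; here all rows change at once and reuse one another. Solvers of nearly linear cost exist outside the class (1) [12, 18], and our results concern the power of this class.

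Section 2 translates elimination steps into random walks. Section 3 proves the general inequality, Section 4 the main theorem, and Section 5 the results for grids.

## 2. Preliminary results

Throughout, $A$ is an irreducible nonsingular symmetric Z-matrix of size $n\ge2$, weakly diagonally dominant and with positive diagonal. Scalar multiples of $A$ have the same iteration matrices, so we assume $\|A\|_2\le1$ and put $\kappa=\|A^{-1}\|_2$. This is the condition number when $\|A\|_2=1$. Indices in $V=\{1,\dots,n\}$ are called vertices.

The matrix $B=I-A$ is symmetric and substochastic, with positive diagonal. Let $\xi_0,\xi_1,\dots$ be the random walk with transition matrix $B$, which dies with the missing probability. Its expected lifetime is at most $\|A^{-1}\|_\infty\le n\kappa$. The *weight* $w(\omega)$ of a finite walk is the product of its transition probabilities. The reversed walk $\bar\omega$ has the same weight.

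Fix an ordering and $k\ge1$ elimination steps, producing $A=A_0,A_1,\dots,A_k$. We define stopping rules $(i,r)$ for the walk started at $i$.

- Rule $(i,0)$ makes one move.
- Rule $(i,r+1)$ first runs rule $(i,r)$. Suppose this run ends at the pivot $j$ of row $i$ in step $r+1$. Then, with probability $\alpha_i$, it runs rule $(j,r)$ repeatedly, until a run ends at a vertex other than $j$. In all other cases it stops.

The random decisions use independent coins. Let $B_r(i,x)$ be the probability that rule $(i,r)$ ends at $x$ with the walk alive. By applying the rules $(\cdot,k)$ one after another we cut the whole walk into *legs*. A leg is an *ascent* if it ends at a larger vertex than it started from.

**Lemma 2.1.** *The following statements hold.*

*(a) $A_r=I-B_r$ and $0\le A_r^{-1}\le A^{-1}$.*

*(b) Every vertex visited strictly inside a run of $(i,r)$ is larger than $i$ and is a pivot in one of the first $r$ steps.*

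*(c) Let $\rho$ be the Gauss-Seidel spectral radius of $A_k$ and $\mathcal A$ the total number of ascents. Then $\rho<1$ and $\mathbb E\,e^{(1-\rho)\mathcal A}<\infty$.*

*Proof.* Each run makes at least one move and the walk dies almost surely, so $\rho(B_r)<1$. In particular $B_r(j,j)<1$. Summing over the repetitions gives
$$B_{r+1}(i,\cdot)=B_r(i,\cdot)+\frac{\alpha_iB_r(i,j)}{1-B_r(j,j)}\big(B_r(j,\cdot)-e_j^T\big),$$
which is the row operation (1). Hence $A_r=I-B_r$ and $A_r^{-1}\ge0$. Also $A_r=\mathcal P_rA$ with $\mathcal P_r\ge I$, so $A^{-1}=A_r^{-1}\mathcal P_r\ge A_r^{-1}$. Statement (b) follows by induction on $r$.

The Gauss-Seidel splitting $A_k=\widehat M-\widehat N$ is regular, so $\rho<1$. The entry $(\widehat M^{-1}\widehat N)_{i,j}$ is the probability that, starting from $i$, there is a first ascent and it ends at $j$. Thus $\mathbb P_i(\mathcal A\ge t)=((\widehat M^{-1}\widehat N)^t\mathbf 1)_i$, and (c) follows from $\rho e^{1-\rho}<1$. ∎

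A leg may involve exponentially many pivots. The next lemma shows that only $k+1$ vertices matter for the future minima of the walk.

**Lemma 2.2.** *For each time $t$ there is a set $K_t$ of at most $k+1$ vertices, determined by $\xi_0,\dots,\xi_t$ and the coins, with the following property. If $s\le t<p$ and*
$$\xi_s\le\xi_p=\min(\xi_{t+1},\dots,\xi_p),\qquad \xi_p\notin K_t,$$
*then an ascent ends at a time in $(s,p]$.*

*Proof.* The move from time $t$ to $t+1$ is made within nested runs of rules $(i_k,k),\dots,(i_0,0)$, where $i_k\le\dots\le i_0=\xi_t$. These runs are known at time $t$. Let $K_t$ consist of $i_k$ and, for $1\le r\le k$, the pivot of row $i_r$ in step $r$, if there is one.

Suppose no leg ends at time $p$. Then a run of some rule $(i,r)$, begun before $p$, finds the walk at its pivot at time $p$ and continues. Since $i<\xi_p$, this run cannot have begun at a time in $(t,p)$. It therefore contains the move from $t$ to $t+1$, which gives $\xi_p\in K_t$, a contradiction.

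So a leg ends at $p$. If no ascent ends in $(s,p]$, the starting vertices of the legs do not increase during this period. The leg containing the move from $s$ to $s+1$ starts at a vertex at most $\xi_s$. Hence $\xi_s\ge i_k\ge\xi_p\ge\xi_s$, and again $\xi_p\in K_t$. ∎

For a nonempty set $X\subseteq V$, an *$X$-excursion* is a walk of at least one move with both ends in $X$ and interior outside $X$. Let $W_{a,b}$ be the total weight of the $X$-excursions from $a$ to $b$. Let $z_a=1-\sum_bW_{a,b}$ be the probability of dying before returning to $X$. The matrix $I-W$ is the Schur complement of $A$ on $X$, so for every $h\in\mathbb R^V$,
$$h_X^T(I-W)h_X=\frac12\sum_{a,b\in X}W_{a,b}(h_a-h_b)^2+\sum_{a\in X}z_ah_a^2\le h^TAh. \tag{2}$$

We measure a vector $q\ge0$, extended by zero where undefined, by
$$\|q\|_*=\sup_{h\neq0}\frac{\sum_xq(x)h_x^2}{h^TAh}.$$
It suffices to take $h>0$, since $|h|^TA|h|\le h^TAh$. This quantity is monotone, homogeneous and subadditive, and $\|\mathbf 1/\kappa\|_*=1$.

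**Lemma 2.3.** *If $q\ge0$, then $\|A^{-1}q\|_\infty\le2\ell\,\|q\|_*$.*

*Proof.* Let $g=A^{-1}e_i$ and $\eta=1/n$. Define, entrywise, $h=\sqrt{g+\eta}-\sqrt\eta$ and $\psi=\log(1+g/\eta)$. Apply the inequality $(\sqrt a-\sqrt b)^2\le\frac14(a-b)\log(a/b)$ to each term of (2) with $X=V$. We obtain
$$h^TAh\le\tfrac14\psi^TAg=\tfrac14\psi_i\le\ell/4.$$
Since $g\le2h^2+\eta$ and $q(x)\le\|q\|_*$, it follows that $g^Tq\le(\ell/2+1)\|q\|_*$. ∎

Let $F$ and $C$ be disjoint sets of vertices. A *link* of $(F,C)$ is a walk between distinct vertices $v,x\in F\cup C$ whose interior avoids $C\cup\{v,x\}$. The total weight $\pi(v,x)$ of these links is symmetric in $v$ and $x$.

We call $(F,C)$ *thin* if, from each $x\in F$, the walk reaches $F\setminus\{x\}$ before $C$ with probability at most $1/2$. Thinness persists when $F$ shrinks and $C$ grows. For a thin pair, the walk from any vertex visits on average at most two distinct vertices of $F$ before $C$.

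**Lemma 2.4.** *Let $(F,C)$ be thin. Given a family of links, let $q^{out}(v)$ and $q^{in}(v)$ be the total weights of those starting and ending at $v$. Then $\|q^{in}\|_*\le2\|q^{out}\|_*+192$.*

*Proof.* Take $X=F\cup C$ and $d_y=1-W_{y,y}$. For $y\in F$ we have
$$\sum_{y'\in F\setminus\{y\}}W_{y,y'}\le d_y/2,\qquad \sum_{y'\ne y}W_{y,y'}\le d_y.$$
List the vertices of $X$ along a link, merging consecutive repetitions, as $y_0,\dots,y_r$. The inner ones belong to $F$. The links with this list have total weight at most $\prod_{j=1}^rW_{y_{j-1},y_j}/\prod_{j=1}^{r-1}d_{y_j}$.

Fix $r$, $j$ and the pair $(y_{j-1},y_j)$, and sum over the other vertices. Each remaining inner vertex contributes a factor at most $1/2$ and each remaining end a factor at most $1$. The sum is therefore at most $2^{3-r}W_{y_{j-1},y_j}$. By Cauchy-Schwarz along the list and (2),
$$\sum_{v,x}\pi(v,x)(h_v-h_x)^2\le\sum_{r\ge1}r^22^{3-r}\cdot2h^TAh=96\,h^TAh.$$
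Now use $h_x^2\le2h_v^2+2(h_v-h_x)^2$ on each link of the family. ∎

## 3. A limit for every pivot rule

We keep the ordering and the $k$ steps fixed, and write $\tau=1/(1-\rho)$ for the resulting spectral radius $\rho$.

The *records* of a walk $\omega=(\omega_0,\dots,\omega_r)$ are the vertices $\omega_p$, $p\ge1$, with $\omega_p=\min(\omega_1,\dots,\omega_p)$. A set *covers* $\omega$ if it contains all its records. We shall show that fast convergence is possible only if short lists cover most walks.

Let $\Omega$ be one of two families, whose members we call *pieces*: the $X$-excursions for a nonempty $X$, or all walks of exactly $u\ge1$ moves, with $X=V$. Let $W$ be the matrix of their total weights, so that $W=B^u$ in the second case. In both cases $W$ is symmetric and irreducible.

Given $h>0$ on $X$, assign to a piece from $a$ to $b$ the mass $J(\omega)=h_aw(\omega)h_b$. For $\mathcal H\subseteq\Omega$ put
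$$J^*(\mathcal H)=\sum_{a\in X}\ \max_{|K|\le k+1}J\{\omega\in\mathcal H:\ \omega_0=a,\ K\text{ covers }\omega\}.$$

**Theorem 3.1.** *For every $h>0$ and every $\mathcal H\subseteq\Omega$,*
$$J(\mathcal H)\le4J^*(\mathcal H)+8\tau\,h^T(I-W)h. \tag{3}$$

*Proof.* We may assume $J(\mathcal H)>0$ and, by scaling, $J(\Omega)=1$. Put $\nu_a=h_a(Wh)_a$. Build an infinite walk as follows: start with distribution $\nu$, and from the current vertex $a$ append a piece $\omega$ with probability $J(\omega)/\nu_a$. Since $J(\bar\omega)=J(\omega)$, the sequence of pieces is stationary.

Apply the stopping rules to this walk. Let $\mathcal A_j$ count the ascents that end during its first $j$ pieces, and let $\widetilde{\mathbb E}$ denote expectation for it. We bound $\widetilde{\mathbb E}\mathcal A_j$ from both sides.

*Upper bound.*  We use the usual change of measure [5]. Start the original walk from $\nu$ as well. Each piece from $a$ to $b$ contributes the factor $\nu_a/(h_ah_b)$ to the likelihood ratio of the original walk to the new one. By Jensen's inequality,
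$$\log\mathbb E\,e^{\mathcal A/\tau}\ge\frac1\tau\widetilde{\mathbb E}\mathcal A_j-j\sum_a\nu_a\log\frac{h_a^2}{\nu_a}.$$
The sum is at most $\sum_a(h_a^2-\nu_a)=h^T(I-W)h$, and the left side is finite by Lemma 2.1. Hence
$$\limsup_{j\to\infty}\frac1j\widetilde{\mathbb E}\mathcal A_j\le\tau\,h^T(I-W)h. \tag{4}$$

*Lower bound.* Call $\omega$ *special* if $\omega$ or $\bar\omega$ belongs to $\mathcal H$. Let $J^\circ_{a,b}$ be the mass of the nonspecial pieces from $a$ to $b$. Let $f_a$ be the mass of the pieces of $\mathcal H$ starting at $a$, and $g_a$ that of the special pieces starting at $a$.

The symmetric Z-matrix $\operatorname{diag}(\nu)-J^\circ$ has row sums $g\ge0$. Each of its irreducible blocks has a positive row sum, because $W$ is irreducible and $g\neq0$. So it has a positive definite inverse $\Gamma$, and $\Gamma g=\mathbf 1$. By Cauchy-Schwarz,
$$f^T\Gamma f\ge\frac{(f^T\Gamma g)^2}{g^T\Gamma g}=\frac{J(\mathcal H)^2}{g^T\mathbf 1}\ge\frac12J(\mathcal H).$$

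Take $\omega,\omega'\in\mathcal H$, and consider the event that the $j$th piece is $\omega$ and the preceding special piece is $\overline{\omega'}$. Summing over the number of nonspecial pieces between them shows that its probability tends to
$$J(\omega')\,\Gamma_{\omega'_0,\omega_0}\,J(\omega)$$
as $j\to\infty$. This expression is symmetric in $\omega,\omega'$ and sums to $f^T\Gamma f$.

Call the $j$th piece *rooted* if such an event occurs with $\min\omega'\le\min\omega$. By the symmetry, the limiting probability of being rooted is at least $J(\mathcal H)/4$.

Let $t$ be the time at which the $j$th piece starts. Given $\xi_t$, this piece is independent of $K_t$. Thus it belongs to $\mathcal H$ and is covered by $K_t$ with probability at most $J^*(\mathcal H)$.

If a rooted piece is not covered by $K_t$, apply Lemma 2.2. Take for $s$ a time at which the preceding special piece attains its minimum, and for $p$ the time of a record outside $K_t$. An ascent then ends after the start of that preceding piece and no later than the end of the rooted one. Each time lies in at most two such periods, so
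$$\liminf_{j\to\infty}\frac1j\widetilde{\mathbb E}\mathcal A_j\ge\frac12\Big(\frac14J(\mathcal H)-J^*(\mathcal H)\Big).$$
Together with (4), this gives (3). ∎

**Corollary 3.2.** *Put $Q=67k\ell$. For every nonempty $X\subseteq V$ there are lists $L_X(a)\ni a$, for $a\in X$, of at most $Q$ vertices each, with the following property. Let $q_X(a)$ be the probability that the walk from $a$ dies before returning to $X$ or makes an $X$-excursion not covered by $L_X(a)$. Then $\|q_X\|_*\le44\tau$.*

*Proof.* Start with $L_X(a)=\{a\}$. Suppose the uncovered excursions from $a$ have weight above $1/\kappa$, and some set of at most $k+1$ vertices covers at least $1/32$ of this weight. Add that set to the list and repeat. There are at most $1+32\log\kappa\le33\ell$ rounds, so the size bound holds.

Deaths contribute at most $1$ to $\|q_X\|_*$ by (2). So do the vertices whose final uncovered weight is at most $1/\kappa$. Let $\mathcal H$ consist of the uncovered excursions from the other vertices, and put
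$$\Sigma=\sum_{\omega\in\mathcal H}w(\omega)h_{\omega_0}^2,\qquad \mathcal E=h^T(I-W)h.$$
From $|h_ah_b-h_a^2|\le\frac12h_a^2+\frac12(h_a-h_b)^2$, (2) and the stopping condition,
$$J(\mathcal H)\ge\tfrac12\Sigma-\mathcal E,\qquad J^*(\mathcal H)\le\tfrac3{64}\Sigma+\mathcal E.$$
Now (3) gives $\frac5{16}\Sigma\le13\tau\mathcal E$, so $\Sigma\le42\tau\mathcal E$. The claim follows from (2). ∎

## 4. The windowed $I+S_{max}$ preconditioner

Choose sets $V=C_0\supseteq C_1\supseteq\dots\supseteq C_R$ and define the *windows* $F_j=C_j\setminus C_{j+1}$. Number the unknowns with $C_R$ first, then $F_{R-1}$, and so on, with $F_0$ last. The order inside each set is arbitrary.

For $j=0,\dots,R-1$, phase $j$ consists of $T$ steps of $I+S_{max}$ in which row $i$ searches only the columns $x\in F_j$ with $x>i$. A row with no such column is left unchanged. Let $\widehat A=\widehat M-\widehat N$ be the final matrix and $\widehat\rho$ its Gauss-Seidel spectral radius. Since $\widehat A^{-1}\widehat N=\sum_{t\ge1}(\widehat M^{-1}\widehat N)^t$,
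$$\widehat\rho/(1-\widehat\rho)\le\|\widehat A^{-1}\widehat N\|_\infty. \tag{5}$$

Two quantities control a phase.

- For $x\in F_j$, let $\phi_j(x)$ be the expected number of visits to $F_j$ before $C_{j+1}$ by the walk from $x$. The initial visit is counted, and a visit is not counted if the preceding visit to $F_j$ was at the same vertex. For a thin pair, $\phi_j\le2$.
- Fix an integer $D\ge1$, and let $\pi_j$ be the link weights of $(F_j,C_{j+1})$. For $v\in C_j$, let $\sigma_j(v)$ be the sum of $\pi_j(v,x)$ over $x\in F_j\setminus\{v\}$, omitting the $D$ largest terms.

**Lemma 4.1.** *If $\phi_j\le H$ for all $j$, with $H\ge1$, then*
$$\|\widehat A^{-1}\widehat N\|_\infty\le\|A^{-1}\mathbf 1_{C_R}\|_\infty+H\sum_{j<R}\|A^{-1}\sigma_j\|_\infty+RHn\kappa\,e^{-T/(HD)}.$$

*Proof.* Consider a row $v\in C_j$ during phase $j$. By Lemma 2.1(b), the interior of its run avoids $C_{j+1}\cup\{v\}$. Hence $B_r(v,x)\le\pi_j(v,x)$ for $x\in F_j\setminus\{v\}$. Put
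$$\Phi=\sum_{x\in F_j,\ x>v}B_r(v,x)\,\phi_j(x).$$
Let $y$ be the pivot and $\mu=B_r(v,y)$. Since $\mu$ is the largest eligible entry, $\Phi\le H(D\mu+\sigma_j(v))$.

The step redistributes the mass $\mu$ according to the law $p$ of the endpoint of the repeated runs from $y$. These runs end away from $y$ and do not meet $C_{j+1}$ earlier. The strong Markov property gives
$$\phi_j(y)\ge1+\sum_{x\in F_j}p(x)\phi_j(x).$$
So $\Phi$ decreases by at least $\mu$, and the positive part of $\Phi-H\sigma_j(v)$ is multiplied by at most $1-1/(HD)$. Initially $\Phi\le H$.

Let $N_j\ge0$ be the negated strict upper triangular part, restricted to the columns $F_j$, of the matrix $A_r$ at the end of the phase. Since $\phi_j\ge1$,
$$N_j\mathbf 1\le H\sigma_j+He^{-T/(HD)}\mathbf 1.$$
The product $\mathcal P'$ of the later steps differs from $I$ only in the block $C_{j+1}\times C_{j+1}$. Therefore the part of $\widehat N$ in the columns $F_j$ is $\mathcal P'N_j$, and
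$$\widehat A^{-1}\mathcal P'N_j=A_r^{-1}N_j\le A^{-1}N_j.$$
The part of $\widehat N$ in the columns $C_R$ has row sums at most $\mathbf 1_{C_R}$, and $\widehat A^{-1}\le A^{-1}$. Adding these bounds completes the proof. ∎

We now choose the windows. In the rest of this section $\tau=1/(1-\rho_k)$. Records and minima refer to an optimal ordering, which is used only in the analysis.

Given a nonempty $X\subseteq V$, form $Y\subseteq X$ by keeping each vertex independently with probability $7/8$. Let $Z$ be the set of $x\in X\setminus Y$ from which the walk reaches $X\setminus(Y\cup\{x\})$ before $Y$ with probability at most $1/2$. Then $(Z,Y)$ is thin.

A *screen* consists of a set $G\subseteq V$ and regions $U(x)\subseteq V$ for $x\in Z$. Its *overlap* is the largest number of regions containing one vertex. The walk from $x\in Z$ *leaks* if, for some $p\ge1$,
$$\xi_p\notin U(x),\qquad \xi_0,\dots,\xi_{p-1}\notin G,\qquad \xi_1,\dots,\xi_{p-1}\notin Y\cup\{x\}.$$
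Let $f(x)$ be the probability of a leak. These definitions involve no ordering.

**Lemma 4.2.** *Let $0<\gamma\le1$. With probability at least $1/20$ we have $|Z|\ge|X|/32$ and there is a screen with $|G|\le\gamma|X|$, overlap at most $5Q^2/\gamma$, and $\|f\|_*=O(\tau/\gamma)$.*

*Proof.* Given $x\notin Y$, consider the probability that the first vertex of $X\setminus\{x\}$ reached from $x$ lies outside $Y$. Its mean is at most $1/8$, so it exceeds $1/2$ with probability at most $1/4$. Thus $\mathbb E|Z|\ge3|X|/32$, and $|Z|\ge|X|/32$ with probability at least $1/16$.

*Choice of $G$.* Fix lists as in Corollary 3.2 for every nonempty subset of $V$. For $x\in X$ put
$$L(x)=L_{Y\cup\{x\}}(x),\qquad q(x)=q_{Y\cup\{x\}}(x),\qquad \bar q(x)=\mathbb E\,q(x).$$
The set $Y\cup\{x\}$ is independent of the event $x\in Y$. Hence $\bar q=\frac87\mathbb E\,q_Y$, with $q_\emptyset=0$, and $\|\bar q\|_*=O(\tau)$.

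Let $G_1$ consist of the $x\in X$ with $q(x)>200\,\bar q(x)/\gamma$. Two applications of Markov's inequality give $|G_1|\le\gamma|X|/2$, except with probability $1/100$. Since $1/16-1/100>1/20$, we may assume both this bound and the bound on $|Z|$.

Let $G_2$ consist of the vertices lying in more than $2Q/\gamma$ of the lists $L(x)$, $x\in Z$. By counting, $|G_2|\le\gamma|X|/2$. Put $G=G_1\cup G_2$, $F=Z\setminus G$ and $C=Y\cup G$. The pair $(F,C)$ is thin.

*Endpoints of the walks.* For $a\in C$ define
$$F(a)=\{x\in F:\ L(x)\cap L_C(a)\not\subseteq G\}.$$
By the choice of $G_2$, $|F(a)|\le2Q^2/\gamma$. Stop the walk from $x\in F$ at its first positive time in $C\cup\{x\}$. Say that it *succeeds* if it stops at $x$, or at some $a\in C$ with $x\in F(a)$.

Suppose it is a link $\omega$ from $x$ to $a\in C$, that $L(x)$ covers $\omega$, and that $L_C(a)$ covers $\bar\omega$. The least vertex of $\omega$ other than $a$ is either $x$ or a record of $\omega$. It is also a record of $\bar\omega$, and it is not in $G$. Hence $x\in F(a)$ and the walk succeeds.

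The probability of failure is therefore at most $q(x)+q^{in}(x)$, where $q^{in}$ refers to the family of links from some $a\in C$ to $F$ that are not covered by $L_C(a)$. From $a$, a record outside $L_C(a)$ occurs before the return to $C$ with probability at most $q_C(a)$. From that time until the return, the walk visits on average at most two distinct vertices of $F$. So $q^{out}\le2q_C$, and Lemma 2.4 gives $\|q^{in}\|_*=O(\tau)$.

*Choice of the regions.* For $x\in F$ and $v\in V$, stop the walk from $v$ on entering $C\cup\{x\}$, time zero included. Let $p_x(v)$ be the probability that it stops at $x$, or at some $a\in C$ with $x\in F(a)$. Put
$$U(x)=\{v:\ p_x(v)\ge1/2\}.$$
For $x\in Z\cap G$ no leak is possible, and we take $U(x)=\emptyset$.

We have $\sum_xp_x(v)\le2+2Q^2/\gamma$, which gives the bound on the overlap. At the first leak, the conditional probability of failure is at least $1/2$. Thus $f\le2(q+q^{in})$ on $F$, where $q\le200\,\bar q/\gamma$. ∎

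Such a screen can be found, with logarithmic losses, without knowing the optimal ordering.

**Lemma 4.3.** *There is a randomized algorithm with input $A$, $k$ and a nonempty $X$, and expected time polynomial in $n$ and $\kappa$, with the following guarantee. With probability at least $1-n^{-10}$ it finds sets $Y,Z$ as above with $|Z|\ge|X|/32$, and a screen with $|G|\le|X|/64$, overlap $O(k^2\ell^4)$ and $\|f\|_*=O(\tau\ell)$.*

*Proof.* Let $\beta$ be a large constant multiple of $\ell$, and put $\gamma=1/(640\beta)$ and $D_0=5Q^2/\gamma$. Draw $Y$ and compute $Z$ by solving linear systems. From each $x\in Z$ sample $n_0$ walks, stopped at death or at their first positive time in $Y\cup\{x\}$. Here $n_0$ is a large constant multiple of $n\kappa^2$.

There are $4^n$ pairs $(G,U(x))$. By Hoeffding's inequality, except with probability $2n4^ne^{-2n_0/\kappa^2}$, the empirical leak frequencies of all screens are within $1/\kappa$ of their probabilities. Such errors change $\|f\|_*$ by at most $1$.

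Introduce variables $g_v,u_{x,v},f_\omega\in[0,1]$, with $\sum_vg_v\le\gamma|X|$ and $\sum_xu_{x,v}\le D_0$ for each $v$. For each sampled walk $\omega$ from $x$ and each of its times $p\ge1$, require
$$f_\omega+u_{x,\omega_p}+\sum_{v\in\{\omega_0,\dots,\omega_{p-1}\}}g_v\ge1. \tag{6}$$
Only the first positive time at each vertex matters, so there are at most $n^2n_0$ such constraints. Minimize $\|\bar f\|_*$, where $\bar f(x)$ is the average of $f_\omega$ over the samples from $x$. This is a feasible convex problem on a bounded polytope, solvable to additive error $1$ in polynomial time [7]. When the conclusion of Lemma 4.2 holds, its screen gives a feasible point of value $O(\tau\ell)$.

Repeat this for $O(\log n)$ independent sets $Y$. Among the trials with $|Z|\ge|X|/32$ keep the one of least value. With suitable constants, the probability that there is such a trial, that its value is $O(\tau\ell)$ and that all sampling estimates hold is at least $1-n^{-10}$.

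Now round as in [16]. Independently put $v$ in $G$ with probability $\min(1,\beta g_v)$, and in $U(x)$ with probability $\min(1,\beta u_{x,v})$. For a constraint (6) with $f_\omega\le1/2$, none of its other variables is selected with probability at most $e^{-\beta/2}$. Hence each of the following holds with probability at least $9/10$:

- no sample with $f_\omega\le1/2$ leaks, by a union bound;
- $|G|\le10\beta\gamma|X|=|X|/64$, by Markov's inequality;
- the overlap is at most $2\beta D_0=O(k^2\ell^4)$, by Chernoff's inequality.

Repeat the rounding until all three hold. The empirical leak frequencies are then at most $2\bar f$, so $\|f\|_*=O(\tau\ell)$. ∎

From Lemmas 4.1 and 4.3 we obtain the main result.

**Theorem 4.4.** *Let $A$ be an irreducible nonsingular symmetric diagonally dominant Z-matrix with positive diagonal, size $n\ge2$ and condition number $\kappa$. Let $k\ge1$ and $\ell=\log(2n\kappa)$. A randomized algorithm, of expected time polynomial in $n$ and $\kappa$, finds with probability at least $1-1/n$ an ordering and $O(\log n)$ windows for which $O(k^2\ell^6)$ windowed $I+S_{max}$ steps give*
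$$\frac1{1-\widehat\rho}\le1+\|\widehat A^{-1}\widehat N\|_\infty\le\frac{O(\ell^3)}{1-\rho_k}.$$
*The implied constants are absolute.*

*Proof.* Start with $X_0=V$. Apply Lemma 4.3 to $X_j$, obtaining $Y_j$, $Z_j$ and a screen with set $G_j$, regions $U_j(x)$ and leak probabilities $f_j$. Put
$$X_{j+1}=(X_j\setminus Z_j)\cup G_j.$$
Then $|X_{j+1}|\le\frac{63}{64}|X_j|$, so $X_R=\emptyset$ for some $R\le1+64\log n$. All the calls succeed with probability at least $1-1/n$.

The sets $X_j$ need not be nested, so we take $C_j=\bigcup_{i\ge j}X_i$. Then $F_j\subseteq Z_j\setminus G_j$ and $C_{j+1}\supseteq Y_j\cup G_j$. In particular $(F_j,C_{j+1})$ is thin, and Lemma 4.1 applies with $H=2$.

Let $D=O(k^2\ell^4)$ bound the overlaps. Consider the links of $(F_j,C_{j+1})$ that start at some $x\in F_j$ and end outside $U_j(x)$. Each vertex lies in at most $D$ regions and $\pi_j$ is symmetric, so $\sigma_j\le q^{in}$ for this family.

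Every link in the family contains a leak. From the first leak until it reaches $C_{j+1}$, the walk visits on average at most two distinct vertices of $F_j$, and then one vertex of $C_{j+1}$. Thus $q^{out}\le3f_j$. Lemmas 2.4 and 2.3 give
$$\|\sigma_j\|_*=O(\tau\ell),\qquad \|A^{-1}\sigma_j\|_\infty=O(\tau\ell^2).$$
Take $T=\lceil2D\log(2Rn\kappa)\rceil$. Since $C_R=\emptyset$, Lemma 4.1 and (5) give the stated inequality. The number of steps is $RT=O(k^2\ell^6)$. ∎

## 5. Finite volume matrices

We now apply Theorem 3.1 and Lemma 4.1 to a model diffusion problem. Let $V=\{1,\dots,m\}^d$, with $m,d\ge2$ and $n=m^d$. Give the edges of $\mathbb Z^d$ conductances in a fixed interval $[c_0,1]$, $c_0>0$. Let $A$ be the principal submatrix on $V$ of the weighted Laplacian, divided by $4d$. This is the two-point flux discretization with Dirichlet conditions.

Constants in this section depend on $d$ and $c_0$. The least eigenvalue $\lambda$ of $A$ has order $m^{-2}$, and so does $1-\rho$ for the ordinary Gauss-Seidel method.

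Our walk is a lazy symmetric walk on $\mathbb Z^d$, killed on leaving $V$. For $t\ge1$ the transition probabilities of the unkilled walk satisfy [4]
$$p_t(x,y)\lesssim t^{-d/2}e^{-c|x-y|^2/t},\qquad p_t(x,y)\gtrsim t^{-d/2}\ \text{ if }|x-y|\le\sqrt t, \tag{7}$$
where $|\cdot|$ is the graph distance.

### 5.1. Limits on the acceleration

**Theorem 5.1.** *Let $\rho$ be the spectral radius for this problem after any $k\ge1$ elimination steps.*

*(a) If $d\ge3$, then $1-\rho\lesssim k^{2/(d-2)}m^{-2}$ in every ordering.*

*(b) If the conductances are equal and the ordering is lexicographic, then $1-\rho\lesssim k^{2/d}m^{-2}$.*

*In particular, $\rho\le1/2$ requires $k\gtrsim n^{1-2/d}$ in case (a) and $k\gtrsim n$ in case (b).*

*Proof.* Use pieces of $u$ moves, and let $h$ be the Perron vector of $B$ with $\|h\|_2=1$. We shall prove $1-\rho\le80u\lambda$ for a suitable $u$, so we may assume $u\lambda\le1/2$. Then
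$$J(\Omega)=(1-\lambda)^u\ge1/2,\qquad h^T(I-W)h\le u\lambda.$$
By Cauchy-Schwarz, a family of pieces with weight at most $\eta$ from each starting vertex has mass at most $\sqrt\eta$. In view of (3), it suffices to find $\mathcal H$ with two properties: $J(\mathcal H)\ge1/5$, and from each starting vertex any $k+1$ vertices cover weight at most $1/1600$ of $\mathcal H$.

(a) Let $\mathcal H$ consist of the pieces attaining their minimum at a time at least $u/2$. Every piece or its reversal belongs to $\mathcal H$, so $J(\mathcal H)\ge1/4$. A piece of $\mathcal H$ covered by $K$ visits $K$ at such a time. By (7) this has probability $O(ku^{1-d/2})$. Take for $u$ a large constant multiple of $k^{2/(d-2)}$.

(b) Let $\mathcal H$ consist of the pieces whose leading coordinate decreases by at least $2r$ from start to end, where $r\ge1$ is an integer. If $u$ is a large constant multiple of $r^2$, this coordinate changes by less than $2r$ with probability at most $1/100$. By reversal, $J(\mathcal H)\ge\frac12(\frac12-\frac1{10})=\frac15$.

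The first point visited in each lower coordinate hyperplane is a record. Among the hyperplanes at depths $r+1,\dots,2r$, one contains at most $(k+1)/r$ points of $K$. Simple random walk first enters a hyperplane at distance at least $r$ through a given point with probability $O(r^{1-d})$ [11, Section 8.1]. The covered weight is thus $O(kr^{-d})$. Take for $r$ a large constant multiple of $k^{1/d}$. ∎

### 5.2. Dyadic windows

For this problem an explicit choice of windows avoids the squaring of $k$ in Theorem 4.4.

**Theorem 5.2.** *Apply the windowed preconditioner to this problem with $C_j=V\cap2^j\mathbb Z^d$.*

*(a) If $d\ge2$ and $0<\varepsilon\le1/2$, then $O\big(m^{d-2}\log^{2d+3}(n/\varepsilon)\big)$ steps give $\widehat\rho\le\varepsilon$.*

*(b) If $d\ge3$ and $1\le u\le m^2$, then $O\big(u^{(d-2)/2}\log^{2d+3}n\big)$ steps give $1-\widehat\rho\gtrsim u\,m^{-2}$.*

*Proof.* Put $\Lambda_j=2^j\mathbb Z^d$, $u_j=2^{jd}$ and $L=\log(n/\varepsilon)$, taking $\varepsilon=1/2$ in (b). Summing (7) over $\Lambda_j$ gives, for the unkilled walk,
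$$\mathbb P_x(\xi_t\in\Lambda_j)\lesssim t^{-d/2}+u_j^{-1}. \tag{8}$$
The same probability is $\gtrsim u_j^{-1}$ once $t$ exceeds a constant multiple of $4^j$.

For $2^j\le m$, let $t_j$ be a large constant multiple of $u_j\log n$. During $t_j$ moves from any vertex, the expected number of visits to $\Lambda_j$ is $O(\log n)$. The expected number of visits to $\Lambda_{j+1}\subset\Lambda_j$ is $\gtrsim\log n$. By the strong Markov property, $\Lambda_{j+1}$ is hit during this period with probability bounded below. It follows that $\phi_j\le H$ with $H=O(\log n)$.

Iterate this hitting estimate and use the upper bound in (7). The walk from any vertex reaches $\Lambda_{j+1}$ at a positive time $O(t_jL)$, and until then stays within distance $O(\sqrt{t_j}\,L)$. The exceptional probability can be made smaller than any fixed power of $\varepsilon/n$. The ball of this radius contains $O(u_j^{(d-2)/2}L^{2d})$ points of $\Lambda_j$. Killing only reduces the link weights.

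Consequently, if $D$ is a large constant multiple of $u^{(d-2)/2}L^{2d}$, then $\sigma_j$ is smaller than any prescribed fixed power of $\varepsilon/n$ whenever $u_j\le u$. When $u=m^2$, the windows with $u_j>u$ have at most $m^{d-2}\le D$ vertices, so $\sigma_j=0$ for them.

In (a), take $u=m^2$ and the least $R$ with $C_R=\emptyset$. In (b), take the largest $R$ with $u_R\le u$. With $T=O(HDL)$, Lemma 4.1 gives
$$\|\widehat A^{-1}\widehat N\|_\infty\le\|A^{-1}\mathbf 1_{C_R}\|_\infty+\varepsilon$$
after $RT=O(u^{(d-2)/2}L^{2d+3})$ steps. This proves (a), by (5).

For (b), note that $A^{-1}\mathbf 1_{C_R}$ counts the expected visits to $C_R$. By (7), the walk dies within $O(m^2)$ moves with probability at least $1/2$. Since $d\ge3$, (8) bounds the expected number of visits by $O(1+m^2/u_R)=O(m^2/u)$. Apply (5) again. ∎

### 5.3. Computational cost

Our bounds count steps in exact arithmetic. A step consists of at most $n$ independent row operations, and its factor $I+S$ has at most $2n$ nonzero entries. The number of steps is therefore the parallel depth in row operations, and it bounds the storage per unknown of the factored preconditioner. The cost of the fill in $\widehat A$ is not included.

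The algorithm of Lemma 4.3 costs more than solving one system; its role is to show that the ordering is computable in polynomial time for polynomially conditioned matrices. The dyadic windows require no such computation.

## 6. Concluding remarks

For irreducible nonsingular symmetric diagonally dominant Z-matrices with positive diagonal, the $I+S_{max}$ rule with reordering and windows matches any $k$ elimination steps, at the price of squaring $k$ and of logarithmic factors in steps and sweeps. For the model problem the squaring disappears, and the best exponents are determined in every dimension $d\ge2$. For the Laplacian in two dimensions, the lexicographic ordering prevents every pivot rule from gaining more than a factor $O(k)$, while dyadic windows make convergence independent of the mesh after polylogarithmically many steps. In three dimensions no ordering gains more than $O(k^2)$.

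We do not know whether $k^2$ can be replaced by $k$ in Theorem 4.4, or whether the windows can be omitted. The proofs use the symmetry of $A$, pivots above the diagonal and parameters in $[0,1]$. Nonsymmetric matrices and the block version of [1] remain open.
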